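\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\val}{val}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\xx}{\mathbf{x}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The complexity of deciding game invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A take-away game is invariant if the same moves are available from every position. Duch\^ene, Parreau and Rigo proved that one can decide whether a set definable in a Pisot numeration system is the set of $\mathcal{P}$-positions of such a game. We extend their theorem to sets recognized by a finite automaton that uses a separate Pisot system for each pile, and we determine its complexity. For every fixed number of piles and every fixed choice of systems, the problem is EXPSPACE-complete when the set is given by a deterministic automaton. For sets coded by infinite words, the problem is decidable for all morphic words of Pisot type, but undecidable for binary $2$-automatic words.
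\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\ge 1$. The games studied here are played by two players on $n$ piles of tokens. They take turns, each turn removes at least one token, and a player who cannot move loses. Positions and moves are elements of $\N^n$, which is ordered componentwise.

\begin{definition}\cite{DucRig}
Let $I\subseteq\N^n\setminus\{\mathbf{0}\}$. In the {\em invariant game} with move set $I$, the options of a position $\mathbf{p}$ are the positions $\mathbf{p}-\mathbf{m}$ with $\mathbf{m}\in I$ and $\mathbf{m}\le\mathbf{p}$.
\end{definition}

The {\em $\mathcal{P}$-positions} are those from which the second player wins. They form the only set $P$ that is {\em stable} (no move joins two elements of $P$) and {\em absorbing} (every other position has an option in $P$). We are interested in the inverse problem, where the set is given and the rules are sought.

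\begin{definition}\cite{DPR}
A subset of $\N^n$ is {\em $1$-invariant} if it is the set of $\mathcal{P}$-positions of some invariant game.
\end{definition}

Many sets of interest are coded by words.

\begin{definition}\cite{DPR}\label{def:pw}
Let $w=w_1w_2\cdots$ be a word over $\{1,\ldots,n\}$ in which each letter occurs infinitely often. For $m\ge1$, let $\cc_m\in\N^n$ have as $j$th coordinate the position of the $m$th letter $j$ of $w$. The set $P_w$ consists of $\cc_0=\mathbf{0}$ and of all coordinate permutations of the $\cc_m$.
\end{definition}

\begin{example}
The Fibonacci word $F=12112121\cdots$ gives $\cc_1=(1,2)$, $\cc_2=(3,5)$, $\cc_3=(4,7)$. The set $P_F$ is $1$-invariant, since it is the set of $\mathcal{P}$-positions of Wythoff's game. The subset $\{0,1,3\}$ of $\N$ is not $1$-invariant: stability forbids the moves $1$ and $2$, so the position $2$ has no option.
\end{example}

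Larsson, Hegarty and Fraenkel \cite{Lar} showed that complementary homogeneous Beatty sequences always give $1$-invariant sets. The non-homogeneous case is treated in \cite{CaDR}. The closest result to ours is the main theorem of Duch\^ene, Parreau and Rigo \cite{DPR}: if $U$ is a Pisot numeration system, then $1$-invariance is decidable for $U$-definable, or equivalently $U$-recognizable, subsets of $\N^n$. The same logical method has since been applied to variants of Wythoff's game \cite{MRRW}. On the negative side, it is undecidable whether two invariant games with finitely many moves, which may add tokens to some piles, have the same $\mathcal{P}$-positions \cite{LW}. There, however, the input consists of rules rather than positions.

In \cite{DPR} the running time is bounded by a tower of exponentials. To our knowledge, no lower bound was known, nor was it known whether the theorem extends to the sets $P_w$ with $w$ morphic. We obtain the following results.
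\begin{itemize}
\item Decidability persists when each pile has its own Pisot system (Theorem~\ref{the:main}). This covers sets $P$ for which the first-order theory of $\langle\N,+,P\rangle$ is undecidable. For fixed systems, space $2^{O(N^2)}$ suffices when $P$ is given by a deterministic finite automaton (DFA) with $N$ states.
\item With such input, the problem is EXPSPACE-complete for every fixed $n$ and every fixed choice of Pisot systems (Theorem~\ref{the:hard}), for instance for one pile in base $2$.
\item The $1$-invariance of $P_w$ is decidable for all morphic words $w$ of Pisot type (Theorem~\ref{the:pisot}). It is undecidable for $2$-automatic words over $\{1,2\}$ (Theorem~\ref{the:undec}), and hence for morphic words in general.
\end{itemize}
The positive statements follow rather quickly from the criterion of \cite{DPR} and from the work of Carton, Couvreur, Delacourt and Ollinger \cite{CCDO}. Most of our effort goes into Theorems~\ref{the:hard} and~\ref{the:undec}. Haase and Pi\'orkowski \cite{HP} proved that emptiness after one universal projection is EXPSPACE-complete for automatic relations given by nondeterministic automata. Their relation is arbitrary, whereas here the formula is fixed and one set $P$ must play every role in it.

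The plan is the following. Section~\ref{sec:obs} recalls the criterion for $1$-invariance, and Section~\ref{sec:aut} the facts we need on numeration systems. The decision procedure is given in Section~\ref{sec:dec} and the lower bound in Section~\ref{sec:low}. Section~\ref{sec:app} deals with sets coded by words.

\section{Invariant sets and obstructions}\label{sec:obs}

Sums, differences and multiples of sets are taken elementwise.

\begin{definition}
An {\em obstruction} for $P\subseteq\N^n$ is a position $\xx\in\N^n\setminus P$ such that $\xx-\mathbf{p}\in P-P$ for every $\mathbf{p}\in P$ with $\mathbf{p}\le\xx$.
\end{definition}

\begin{lemma}\cite[Section~4]{DPR}\label{lem:obs}
A set $P\subseteq\N^n$ containing $\mathbf{0}$ is $1$-invariant if and only if it has no obstruction.
\end{lemma}

\begin{proof}
The set $P$ is stable for a move set $I$ exactly when $I\subseteq\N^n\setminus(P-P)$. Enlarging $I$ preserves absorption. So $P$ is $1$-invariant if and only if it is absorbing for $I=\N^n\setminus(P-P)$, which means that there is no obstruction.
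\end{proof}

\section{An automata formalism}\label{sec:aut}

Let $\alpha$ be a Pisot number, that is, a real algebraic integer $\alpha>1$ whose other conjugates have modulus less than $1$. Call an integer sequence an {\em $\alpha$-sequence} if, from some index on, it satisfies the linear recurrence given by the minimal polynomial of $\alpha$. As an input, it is specified by this polynomial, this index and enough initial terms.

\begin{definition}
A {\em Pisot numeration system} is a strictly increasing $\alpha$-sequence $U=(U_i)_{i\ge0}$ with $U_0=1$, for some Pisot number $\alpha$.
\end{definition}

This includes the systems of \cite{BH,DPR}, where the recurrence holds from the start. We have $U_i=c\alpha^i+o(1)$ with $c>0$, so the ratios $U_{i+1}/U_i$ are bounded and stay away from $1$. Put $\val_U(d_{\ell-1}\cdots d_0)=\sum_i d_iU_i$, and let $\rep_U(x)$ be the greedy expansion of $x$. The words of $0^*\rep_U(x)$ are the {\em padded expansions} of $x$. There is one of length $\ell$ exactly when $x<U_\ell$. Automata read the most significant digit first.

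\begin{definition}
Let $\mathbf{U}=(U^{(1)},\ldots,U^{(n)})$ be a tuple of Pisot numeration systems, whose Pisot numbers may differ. A {\em representation} of $\xx\in\N^n$ is a tuple $(e_1,\ldots,e_n)$ of words of equal length, where $e_j$ is a padded expansion of $x_j$ in $U^{(j)}$. A set is {\em $\mathbf{U}$-recognizable} if some DFA accepts exactly the representations of its elements. If all the systems equal $U$, we say {\em $U$-recognizable}.
\end{definition}

For the systems used in \cite{DPR}, $U$-recognizable and $U$-definable sets coincide \cite{BH}. Mixing systems gives a strictly larger class.

\begin{example}
The set $P=\{\mathbf{0}\}\cup\{(2^i,3^i)\mid i\ge0\}$ is recognizable with base $2$ on the first pile and base $3$ on the second. The theory of $\langle\N,+\rangle$ with predicates for the powers of $2$ and of $3$ is undecidable \cite{HS}. Hence so is that of $\langle\N,+,P\rangle$, and $P$ is definable in none of the decidable structures used in \cite{DPR}.
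\end{example}

The next theorem extends results of Frougny and Solomyak \cite{FS} and of Bruy\`ere and Hansel \cite{BH}.

\begin{theorem}\cite[Theorem~3]{CCDO}\label{the:zero}
Let $\alpha$ be a Pisot number and $c\in\mathbb{Z}$. Attach an $\alpha$-sequence $(v_i(\sigma))_{i\ge0}$ to each letter $\sigma$ of a finite alphabet. One can construct a DFA accepting exactly the words $\sigma_{\ell-1}\cdots\sigma_0$ with $\sum_i v_i(\sigma_i)=c$.
\end{theorem}

The cited statement has $c=0$. For other values, prefix each sequence with $0$ and append to the word a new letter with sequence $(-c,0,0,\ldots)$.

Thus, in a given system $U$, a DFA can check any linear equation with integer coefficients between the values of words of equal length over finite digit sets. The padded expansions also form an effectively regular language, because $\rep_U(x)$ is the largest word of value $x$ in radix order, leading zeros being ignored. In particular, addition is effectively $U$-recognizable. As usual, $U$-recognizable sets are effectively closed under Boolean operations, products and projections.

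\section{Decision procedure}\label{sec:dec}

Lemma~\ref{lem:obs} never compares the sizes of two different piles. This is why the piles need not share a numeration system.

\begin{theorem}\label{the:main}
Given a tuple $\mathbf{U}$ of $n$ Pisot numeration systems and a DFA with $N$ states for a $\mathbf{U}$-recognizable set $P\subseteq\N^n$, it is decidable whether $P$ is $1$-invariant. For fixed $n$ and $\mathbf{U}$, space $2^{O(N^2)}$ suffices.
\end{theorem}

\begin{proof}
If $\mathbf{0}\notin P$, the answer is negative. Otherwise put $D=(P-P)\cap\N^n$ and $I=\N^n\setminus D$. By Lemma~\ref{lem:obs} we must test whether $P\cup(P+I)=\N^n$.

Running the adders of the $n$ systems in parallel gives a DFA for addition in $\N^n$. To recognize $D$, a nondeterministic automaton reads a representation of $\mathbf{m}$, guesses representations of $\mathbf{q},\mathbf{r}\in P$, and checks that $\mathbf{r}+\mathbf{m}=\mathbf{q}$. The guessed words may have to be longer than the input, so we declare initial every state reachable by reading only zero digits of $\mathbf{m}$. This automaton has $O(N^2)$ states. The subset construction gives a DFA for $I$ with $2^{O(N^2)}$ states.

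To recognize $P+I$, read a representation of $\xx$ and guess $\mathbf{p}\in P$ and $\mathbf{m}\in I$ with $\mathbf{p}+\mathbf{m}=\xx$. Since $\mathbf{p},\mathbf{m}\le\xx$, no extra length is needed. Take the union with the DFA for $P$ and with a DFA for the words that are not representations. The result is a nondeterministic automaton with $2^{O(N^2)}$ states, which accepts every word if and only if $P$ is $1$-invariant. Universality can be tested in space polynomial in the size of the automaton.
\end{proof}

\section{A matching lower bound}\label{sec:low}

A {\em tiling system} is a finite set of square tiles with coloured sides, one of which is the {\em seed}. A {\em tiling} of a rectangle has the seed in its top left corner, equal colours on adjacent sides, and the colour white all along the border. We use two classical consequences of the encoding of Turing machines by tiles; see \cite{vEB} and \cite[Section~3.1 and Theorem~5]{Sch}.
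\begin{itemize}
\item Given a tiling system and $s\ge1$ in unary, deciding whether some rectangle of width $2^s$ has a tiling is EXPSPACE-complete.
\item Given a tiling system, it is undecidable whether some rectangle has a tiling.
\end{itemize}
The first lemma is a variant of the lower bound in \cite[Theorem~2.7]{HP}. We include a proof because we need binary words of equal length.

\begin{lemma}\label{lem:alt}
Given a DFA $\mathcal{A}$ over $\{0,1\}^3$, call a non-empty binary word $a$ {\em good} if for every $u\in\{0,1\}^{|a|}$ there is $v\in\{0,1\}^{|a|}$ such that $\mathcal{A}$ accepts $(a,u,v)$. Deciding whether there is a good word is EXPSPACE-hard.
\end{lemma}

\begin{proof}
Take a tiling system and $s\ge 1$. A {\em cell} is an address of $s$ bits, least significant first, followed by a binary code of fixed length for a tile. In a sequence of cells, a new row starts at each address $0$. Let $\mathcal{A}$ check the following conditions.
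\begin{enumerate}
\item The word $a$ is a sequence of cells with first address $0$ and last address $2^s-1$. Its rows satisfy the seed, border and horizontal constraints.
\item Suppose that $u$ has a single $1$, facing the $i$th address bit of a cell which is not the last and has address $b$. Then the $i$th address bit of the next cell is the $i$th bit of $(b+1)\bmod 2^s$.
\item Suppose that $u$ has exactly two $1$'s, facing the first letters of two cells in consecutive rows. Then either the second tile fits below the first, or $v$ has a single $1$, facing an address bit of the first cell at which the two addresses differ.
\end{enumerate}
These checks require storing a bounded number of bits, tiles and positions within a cell. So $\mathcal{A}$ is built in polynomial time. A word is good if and only if (1) holds, the addresses count cyclically modulo $2^s$, and cells with equal addresses in consecutive rows fit. Good words therefore correspond to tilings of width $2^s$.
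\end{proof}

We now turn this into an additive problem. Fix a Pisot system $U$ and an integer $h$ such that $U_{i+h}\ge4U_i$ for all $i$. For a word $d=d_{\ell-1}\cdots d_0$ over $\{0,1,2,3\}$, put $[d]=\sum_i d_iU_{hi}$. Then $[d]<U_{h\ell}$, so $[d]$ determines $d$ up to leading zeros.

Given $\mathcal{A}$, we define three sets of integers $[d]$. In each case $d$ is a concatenation of $\ell\ge1$ triples of digits, and $a,u,g$ range over $\{0,1\}^\ell$.
\begin{itemize}
\item For $X$, the $j$th triple is $(1+a_j,\,1,\,1)$. We write $x_a$ for this element.
\item For $Z$, the $j$th triple is $(0,\,u_j,\,g_j)$.
\item For $Y$, the $j$th triple is $(1+a_j,\,2-2u_j,\,f_j)$ with $f_j\in\{0,1,2\}$. We require that $\mathcal{A}$ accept $(a,u,v)$, where $v_j=|f_j-1|$.
\end{itemize}
Only $Y$ depends on $\mathcal{A}$. We have $X\cap Y=\emptyset$, $0\notin X\cup Y$ and $0\in Z$.

\begin{lemma}\label{lem:add}
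A non-empty binary word $a$ is good if and only if $x=x_a$ satisfies
\begin{equation}\label{eq:star}
x-z\in Y-Z\quad\text{for all }z\in Z\text{ with }z\le x.
\end{equation}
\end{lemma}

\begin{proof}
The elements $z\le x$ of $Z$ are exactly those that can be written with $|a|$ triples. Take one, given by $u$ and $g$. It suffices to show that $x+z'=y+z$ has a solution $y\in Y$, $z'\in Z$ if and only if $\mathcal{A}$ accepts $(a,u,v)$ for some $v$.

Suppose that there is a solution, where $y$ comes from an accepted triple $(\tilde a,\tilde u,v)$ and $z'$ from $u',g'$. Digitwise addition produces digits at most $3$ on both sides, so the equality holds digit by digit. The first digits of the triples give $\tilde a=a$. The second ones give $u'_j-u_j=1-2\tilde u_j$, which forces $\tilde u_j=u_j$.

Conversely, let $(a,u,v)$ be accepted. Take $u'_j=1-u_j$, $g'_j=(g_j+v_j)\bmod 2$ and $f_j=1+g'_j-g_j$. Then $|f_j-1|=v_j$, and we obtain a solution.
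\end{proof}

The next lemma produces a set whose only obstructions are the intended ones. Storing several sets in different residue classes is a familiar device; see, for instance, \cite{JO}.

\begin{lemma}\label{lem:embed}
Let $X,Y,Z\subseteq\N$ satisfy $X\cap Y=\emptyset$, $0\notin X\cup Y$ and $0\in Z$. Put
$$E_0=\N,\quad E_1=\{0,1\},\quad E_5=5Z,\quad E_{25}=5Y\cup(5X-1)\cup(5X+1),$$
and let $P$ be the union of the sets $100E_r+r$ for $r\in\{0,1,5,25\}$. The obstructions for $P$ are the integers $500x+25$ where $x\in X$ satisfies \eqref{eq:star}.
\end{lemma}

\begin{proof}
The differences of distinct elements of $\{0,1,5,25\}$ are $\pm1$, $\pm4$, $\pm5$, $\pm20$, $\pm24$, $\pm25$. They are pairwise distinct modulo $100$. Hence, for $r\ne r'$,
\begin{equation}\label{eq:sidon}
100t+r-r'\in P-P\iff t\in E_r-E_{r'}.
\end{equation}

Let $\xi$ be an obstruction. As $0,1\in P$, both $\xi$ and $\xi-1$ lie in $P-P$. So $\xi$ is congruent to $0$, $1$, $5$, $25$, $76$ or $96$ modulo $100$. The last two cases are impossible, because $5\in P$, $5\le\xi$ and $\xi-5\notin P-P$. Thus $\xi=100t+r$ with $t\notin E_r$, and in particular $r\ne0$. If $r=1$, then \eqref{eq:sidon} applied to $\xi-0$ gives $t\le1$, a contradiction. So $r\in\{5,25\}$.

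By \eqref{eq:sidon} applied to $\xi-1$, we get $t+1\in E_r$. Since $1\notin E_r$, we have $t\ge1$, so $\xi>101$. By \eqref{eq:sidon} applied to $\xi-101$, we get $t-1\in E_r$. Looking at $t-1$ and $t+1$ modulo $5$, we conclude that $r=25$ and $t=5x$ with $x\in X$.

Now take any $x\in X$ and put $\xi=500x+25$. Then $\xi\notin P$, because $x\notin Y$. Let $p\in P$ with $p\le\xi$. If $p\equiv25\pmod{100}$, then $\xi-p\in100\N\subseteq P-P$. If $p\equiv0$ or $1$, then $\xi-p\in P-P$ by \eqref{eq:sidon}, since $5x\pm1\in E_{25}$. The remaining elements are $p=500z+5$ with $z\in Z$ and $z\le x$. For them, $\xi-p\in P-P$ is equivalent to $5(x-z)\in E_{25}-5Z$, that is, to $x-z\in Y-Z$.
\end{proof}

\begin{theorem}\label{the:hard}
Fix $n\ge1$ and a tuple $\mathbf{U}$ of $n$ Pisot numeration systems. Deciding whether a $\mathbf{U}$-recognizable set, given by a DFA, is $1$-invariant is EXPSPACE-complete under polynomial-time reductions.
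\end{theorem}

\begin{proof}
Membership is Theorem~\ref{the:main}. For a set containing $\mathbf{0}$, every obstruction lies in its difference set. So, if $0\in P\subseteq\N$, then $P$ is $1$-invariant if and only if $P\times\{0\}^{n-1}$ is. We may thus assume that $n=1$, with system $U$.

Given $\mathcal{A}$, form $X,Y,Z$ and then $P$. By Lemmas~\ref{lem:obs}, \ref{lem:add} and~\ref{lem:embed}, $P$ is $1$-invariant if and only if there is no good word. Since EXPSPACE is closed under complement, Lemma~\ref{lem:alt} gives the result, provided that a DFA for $P$ can be built in polynomial time. By Theorem~\ref{the:zero}, the fixed sets $X$ and $Z$ are $U$-recognizable. So $P$ is the union of $500Y+25$ and a fixed $U$-recognizable set, and it remains to treat $500Y+25$.

Call a word $d_{\ell-1}\cdots d_0$ over $\{0,1,2,3\}$ {\em sparse} if $d_i=0$ whenever $h\nmid i$. Sparse words of equal length and value are equal. A complete DFA $\mathcal{K}$ of size $O(|\mathcal{A}|)$ accepts the sparse words with value in $Y$. It skips leading zeros, knows that the first non-zero digit opens a triple, and then simulates $\mathcal{A}$. Let $\mathcal{M}$ be a fixed partial DFA accepting the pairs $(e,d)$ where $e$ is a padded expansion, $d$ is sparse and $\val_U(e)=500\val_U(d)+25$. We choose it so that a final state is reachable from every state.

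Consider the nondeterministic automaton that reads $e$, guesses $d$, and runs $\mathcal{M}$ on $(e,d)$ and $\mathcal{K}$ on $d$. It recognizes $500Y+25$. Indeed, if $e$ represents $500y+25$ with $y\in Y$, then $y<U_{|e|}$, so $y$ has a sparse word of length $|e|$.

Suppose that two guesses $d',d''$ along the same input lead to the same state of $\mathcal{M}$. Extend both by a common path to a final state of $\mathcal{M}$. We obtain two sparse words of equal length and value, so $d'=d''$. Hence each subset reached in the subset construction is the graph of a partial map from the states of $\mathcal{M}$ to those of $\mathcal{K}$. There are at most $(|\mathcal{K}|+1)^{|\mathcal{M}|}$ such subsets, so determinization takes polynomial time.
\end{proof}

\section{Applications to infinite words}\label{sec:app}

\subsection{Morphic words of Pisot type}

Let $f$ be a morphism over a finite alphabet $\mathcal{B}$, and let $a$ be a letter such that $f(a)$ begins with $a$ and $|f^i(a)|\to\infty$. Let $g:\mathcal{B}^*\to\{1,\ldots,n\}^*$ be any morphism. We say that $w=g(f^\omega(a))$ is {\em of Pisot type} if the incidence matrix of $f$ has characteristic polynomial $X^s\pi(X)$, where $s\ge0$ and $\pi$ is the minimal polynomial of a Pisot number $\alpha$.

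Periodic words, fixed points of Parikh-constant morphisms, and the Fibonacci, generalized Tribonacci and Raleigh words are of this type. They are handled one family at a time in \cite{DPR}. The uniform argument below is the synchronization of letter counts from \cite[Section~4]{CCDO}; see also \cite{CDOPSS}.

\begin{theorem}\label{the:pisot}
Given $f,g,a$ defining a word $w$ of Pisot type in which each letter of $\{1,\ldots,n\}$ occurs infinitely often, it is decidable whether $P_w$ is $1$-invariant.
\end{theorem}

\begin{proof}
Put $U_0=1$ and $U_i=\operatorname{Tr}(\alpha^{i+i_0})$ for $i\ge1$. Since $|\operatorname{Tr}(\alpha^i)-\alpha^i|<\deg\pi$, we can compute $i_0$ for which $U$ is a Pisot numeration system.

Following Dumont and Thomas \cite{DT}, draw an edge labelled $p$ from $b$ to $b'$ whenever $pb'$ is a prefix of $f(b)$. By induction on $\ell$, the non-empty prefixes of $f^\ell(a)$ are the words $f^{\ell-1}(p_{\ell-1})\cdots f(p_1)p_0b$, where $p_{\ell-1},\ldots,p_0$ label a path from $a$ to $b$. Hence the $m$th letter $j$ of $w$ is at position $x$ if and only if
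$$x=\sum_{i<\ell}|g(f^i(p_i))|+|q|,\qquad m=\sum_{i<\ell}|g(f^i(p_i))|_j+|q|_j$$
for some such path and some prefix $q$ of $g(b)$ ending in $j$. Here $|\cdot|_j$ counts the letters $j$, and any sufficiently large $\ell$ can be used.

By the Cayley--Hamilton theorem, $(|g(f^i(p))|)_i$ and $(|g(f^i(p))|_j)_i$ are $\alpha$-sequences. For each of the finitely many pairs $(b,q)$, Theorem~\ref{the:zero} gives a DFA that reads the path together with padded expansions of $m$ and $x$, and checks both equations. After projection and removal of leading zeros, the relation between $m$ and $x$ is effectively $U$-recognizable for each $j$. Therefore so is $P_w$, and Theorem~\ref{the:main} applies.
\end{proof}

\subsection{Automatic words}

A word over $\{1,2\}$ is {\em $2$-automatic} if the set of positions of the letter $2$ is recognizable in base $2$. Such words are effectively morphic, by Cobham's characterization. Each of the two sequences that make up $P_w$ is then recognizable as a set, but their pairing involves counting. We show that this is enough to encode tilings of arbitrary width.

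The first step uses the map $j\mapsto2j$, a source of undecidability that goes back to Robinson \cite{Rob}.

\begin{lemma}\label{lem:double}
From a tiling system one can compute a power of two $R\ge32$, a relation $\mathcal{R}$ on $\{0,\ldots,R-1\}$ containing $(0,0)$, and a regular language $L$ over these digits, with the following properties. Every word $d_\ell\cdots d_1$ of $L$ has even length, even digits and $d_\ell\ne0$. Some rectangle has a tiling if and only if some word of $L$ satisfies
\begin{equation}\label{eq:double}
(d_j,d_{2j})\in\mathcal{R}\quad\text{for all }j\ge1,
\end{equation}
where $d_j=0$ for $j>\ell$.
\end{lemma}

\begin{proof}
A {\em symbol} is a tile with three Boolean flags, {\em top}, {\em bottom} and {\em left}. Code the symbols by distinct positive even digits, and take $R$ larger than all of them. A word over $0$ and the symbols, with $d_\ell\neq0$, belongs to $L$ if its symbols $z_1,z_2,\ldots$, listed by increasing index, satisfy the following regular conditions.
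\begin{itemize}
\item They form at least two rows, of any lengths, whose first symbols are exactly the left symbols.
\item The top symbols are those of the first row, and the bottom symbols those of the last row.
\item The seed, border and horizontal constraints hold.
\item Every non-top symbol is a digit $d_j$ with $j$ even.
\end{itemize}
In particular $\ell$ is even. We put $(d,d')\in\mathcal{R}$ in two cases. In the first, $d$ is a non-bottom symbol, $d'$ is a non-top symbol that fits below $d$, and their left flags agree. In the second, $d$ is $0$ or a bottom symbol, and $d'$ is $0$ or a top symbol.

Suppose that there is a tiling of width $W$. By stacking two copies we may assume that it has at least two rows. Number rows and columns from $0$. Put the tile of row $i$ and column $c$, with its flags, at index $2^i(W+c)$, and put $0$ elsewhere. This gives a word of $L$ satisfying \eqref{eq:double}.

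Conversely, let a word of $L$ satisfy \eqref{eq:double}. Then $j\mapsto2j$ is an increasing bijection from the indices of the non-bottom symbols onto those of the non-top symbols. So it sends $z_i$ to $z_{i+W}$, where $W$ is the length of the first row. The left flags therefore have period $W$, all rows have length $W$, and the vertical constraints hold.
\end{proof}

Put $k=R^2$ and $\rho=R^3$. Let $C$ be the set, of Moser--de Bruijn type, of all finite sums $\sum_{j\ge1}d_jk^{2j-2}$ with $0\le d_j<k$. Let $r(t)$ be the number of elements of $C$ smaller than $t$. Define
$$S=\Bigl\{\sum_{j=1}^{\ell}d_jk^{2j-2}\Bigm| d_\ell\cdots d_1\in L\Bigr\}\subseteq C\setminus\{0\}.$$
Let $S'$ be the set of $t'\in\N\setminus C$ such that, in the base-$k$ expansion $2t'=\sum_{i\ge1}e_ik^{i-1}$, each digit $e_{2j}$ has the form $Rd+d'$ with $(d,d')\in\mathcal{R}$. The sets $C,S,S'$ are effectively recognizable in base $k$, and hence in base $2$.

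\begin{lemma}\label{lem:count}
Some rectangle has a tiling if and only if there are $t\in S$ and $t'\in S'$ with
\begin{equation}\label{eq:count}
\rho t+r(t)+r(t')=2t'.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in S$, coming from $d_\ell\cdots d_1\in L$. The map $\sum d_jk^{2j-2}\mapsto\sum d_jk^{j-1}$ is an increasing bijection from $C$ onto $\N$, so $r(t)=\sum d_jk^{j-1}$. Hence $\tau=\rho t+r(t)$ has the base-$k$ expansion $\sum_{i=1}^{2\ell}e_ik^{i-1}$, with
$$e_{2j}=Rd_j+d_{2j},\qquad e_{2j-1}=d_{2j-1}.$$
In particular $Rk^{2\ell-1}\le\tau<k^{2\ell}$.

Since $0\le r(t')\le t'$, any solution $t'\in\N$ of \eqref{eq:count} lies in $[\tau/2,\tau]$. This interval is contained in $[k^{2\ell-1},k^{2\ell})$, which avoids $C$ and on which $r$ equals $k^\ell$. The number $(\tau+k^\ell)/2$ is an integer in $[\tau/2,\tau]$. It is thus the unique solution, and it is not in $C$. Adding $k^\ell$ to $\tau$ only changes $e_{\ell+1}$ from $0$ to $1$, and $\ell+1$ is odd. So the solution belongs to $S'$ if and only if \eqref{eq:double} holds.
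\end{proof}

We now build the word. We use the following {\em clusters}, together with the singleton $\{0\}$:
\begin{gather*}
\Gamma_0=\{0,2\},\qquad \Gamma_1=\{1\}\cup\{96i\mid 1\le i\le32\},\\
\Gamma_2=\{12,3082\}\cup\{64i\mid 1\le i\le32\},\\
\Gamma=\{0,32\},\qquad \Gamma'=\{96i\mid 0\le i\le32\}.
\end{gather*}
To each $t\in\N$ we attach a list of clusters. It starts with $\Gamma_0,\Gamma_1,\Gamma_2$ if $t=0$, with $\Gamma$ if $t\in S$, and with $\Gamma'$ if $t\in S'$; these cases are disjoint. For every $t$, the list is then filled with singletons until the total number of elements is $128$ if $t\in C$, and $256$ otherwise. Put $\Theta=128(\rho+2)$. Translate the $i$th cluster of the list, for $i=0,1,\ldots$, by $\Theta t+8192i$. As $\Theta>256\cdot8192$, these translates lie in $[\Theta t,\Theta(t+1))$, and any two translated clusters are more than $3072$ apart.

Let $0=B_0<B_1<B_2<\cdots$ be all the integers obtained. Let $w$ have the letter $2$ at positions $B_1,B_2,\ldots$, and the letter $1$ at the remaining positions $A_1<A_2<\cdots$. Put $A_0=0$, so that $\cc_i=(A_i,B_i)$, and write $\bar\cc_i=(B_i,A_i)$. The set of the $B_i$ is a finite union of sets $\Theta E+c$, where $E$ is a Boolean combination of $\{0\},C,S,S'$. So $w$ is effectively $2$-automatic.

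Put $\xx_0=(34,3072)$. The following facts are read off the construction. The clusters $\Gamma_1$ and $\Gamma_2$ give $B_2,\ldots,B_{34}$ and $B_{35},\ldots,B_{68}$.
\begin{itemize}
\item[(a)] We have $\cc_1=(1,2)$ and $B_2=8193$. For $i\ge1$ we have $B_{i+1}-B_i\ge32$, with equality only in copies of $\Gamma$. Hence $A_{i+1}-A_i\le2$, and $(B_i-A_i)_{i\ge0}$ is strictly increasing.
\item[(b)] We have $B_i-B_j=3072$ if and only if $B_j$ and $B_i$ are the first and last elements of a copy of $\Gamma'$.
\item[(c)] The residue $\beta_i$ of $B_i$ modulo $32$ is $0$, except that $\beta_1=2$, $\beta_2=1$, $\beta_{35}=12$ and $\beta_{68}=10$.
\item[(d)] Since $A_i=i+1$ for $2\le i\le68$, we have $\cc_{34}-\cc_2=\xx_0-\bar\cc_1$ and $\cc_{68}-\cc_{35}=\xx_0-\cc_1$.
\end{itemize}

\begin{lemma}\label{lem:two}
The set $P_w$ has an obstruction if and only if $\xx_0=\cc_p-\cc_q$ for some $p,q$.
\end{lemma}

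\begin{proof}
By (a), the elements $\mathbf{p}\le\xx_0$ of $P_w$ are $\mathbf{0}$, $\cc_1$ and $\bar\cc_1$. So, by (d), $\xx_0$ is an obstruction as soon as $\xx_0=\cc_p-\cc_q$.

Conversely, let $\xx=(x,y)$ be an obstruction. By symmetry, assume that $x\le y$. Each natural number is the first coordinate of exactly one element of $P_w$, so $P_w-P_w$ contains no vector $(0,s)$ with $s\neq0$. The element $(x,y')$ of $P_w$ must therefore have $y'>y\ge x$. Thus $x=A_m$ and $y<B_m$ for some $m\ge1$.

Let $\epsilon\in\{0,1\}$. We claim that if $\xx-\cc_\epsilon=(s,s')$ with $0\le s\le s'$, then $\xx-\cc_\epsilon=\cc_i-\cc_j$ with $i>j$. Indeed, this vector is a non-zero element of $(P_w-P_w)\cap\N^2$. If the claim fails, it equals $\bar\cc_i-\bar\cc_j$ with $i>j$, or else $\bar\cc_i-\cc_j$ or $\cc_i-\bar\cc_j$ with $i,j\ge1$. By (a), the first two forms have $s>s'$. The third gives $A_i-A_m=B_j-\epsilon\ge A_j>0$. Then $i>m$, and $B_i-B_m\ge A_i-A_m\ge A_j$ by (a). So $y\ge B_i-A_j\ge B_m$, a contradiction.

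The claim with $\epsilon=0$ gives $\xx=\cc_i-\cc_j$ with $i>j$, and $j\ge1$ since $\xx\notin P_w$. In particular $y>x\ge1$, so the claim also applies with $\epsilon=1$. It gives $\xx-\cc_1=\cc_{i'}-\cc_{j'}$, and $j'\ne1$ since $\xx\notin P_w$. Hence
\begin{equation}\label{eq:four}
\cc_i+\cc_{j'}=\cc_j+\cc_{i'}+\cc_1.
\end{equation}
Reducing the second coordinates modulo $32$ yields
$$\beta_i+\beta_{j'}=\beta_j+\beta_{i'}+2,$$
an equality of integers because both sides lie in $[0,26]$. Here $\beta_i,\beta_{j'}\in\{0,1,10,12\}$, and the right side lies in $[2,6]\cup[12,16]\cup[22,26]$.

If neither $\beta_i$ nor $\beta_{j'}$ is $12$, the left side belongs to $\{0,1,2,10,11,20\}$, so both sides equal $2$. Then $\beta_i=1$ and $\beta_j=0$. This is impossible, since $i=2$ forces $j=1$. Hence $35\in\{i,j'\}$, and $\beta_j+\beta_{i'}\in\{10,11,20,22\}$. Each of these sums needs a term equal to $10$, so $68\in\{j,i'\}$. Let $p$ be the other index of the pair $(i,j')$, and $q$ the other index of $(j,i')$. By \eqref{eq:four} and (d),
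$$\cc_p-\cc_q=\cc_{68}-\cc_{35}+\cc_1=\xx_0.\qedhere$$
\end{proof}

\begin{theorem}\label{the:undec}
Given a DFA defining a $2$-automatic word $w$ over $\{1,2\}$ in which both letters occur infinitely often, it is undecidable whether $P_w\subseteq\N^2$ is $1$-invariant.
\end{theorem}

\begin{proof}
Build $w$ from a tiling system as above. By Lemmas~\ref{lem:obs}, \ref{lem:count} and~\ref{lem:two}, it suffices to show that $\xx_0=\cc_p-\cc_q$ for some $p,q$ if and only if \eqref{eq:count} has a solution in $S\times S'$.

The number of indices $i\ge0$ with $B_i<\Theta t$ is $\mu(t)=256t-128r(t)$, and $B_{\mu(t)}=\Theta t$. By (b), $B_p-B_q=3072$ holds exactly when $q=\mu(t')$ for some $t'\in S'$ and $p=q+32$.

For such a $q$, the equality $A_{q+32}-A_q=34$ means that exactly two letters $2$ lie between positions $A_q$ and $A_{q+32}$. They are then at most $32$ apart. By (a) they form a copy of $\Gamma$, and $A_q=\Theta t-1$ for some $t\in S$. Conversely, if $A_q=\Theta t-1$ with $t\in S$, then $A_{q+32}=\Theta t+33$.

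For $t\in S$, the prefix of $w$ of length $\Theta t-1$ ends in $1$ and contains $\mu(t)-1$ letters $2$. So $A_q=\Theta t-1$ is equivalent to $q=\Theta t-\mu(t)$. Altogether, $\xx_0$ has the required form if and only if $\Theta t-\mu(t)=\mu(t')$ for some $t\in S$ and $t'\in S'$. After division by $128$, this is \eqref{eq:count}.
\end{proof}

\begin{remark}
The word built above is not recurrent, since the gap $95$ of $\Gamma_1$ occurs only once. We leave open whether the $1$-invariance of $P_w$ is decidable for uniformly recurrent morphic words, or for purely morphic words.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BH} V.~Bruy\`ere, G.~Hansel, Bertrand numeration systems and recognizability, {\em Theoret. Comput. Sci.} {\bf 181} (1997), 17--43.

\bibitem{CCDO} O.~Carton, J.-M.~Couvreur, M.~Delacourt, N.~Ollinger, Linear recurrence sequence automata and the addition of abstract numeration systems, {\tt arXiv:2406.09868}.

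\bibitem{CaDR} J.~Cassaigne, E.~Duch\^ene, M.~Rigo, Invariant games and non-homogeneous Beatty sequences, {\tt arXiv:1312.2233}.

\bibitem{CDOPSS} J.-M.~Couvreur, M.~Delacourt, N.~Ollinger, P.~Popoli, J.~Shallit, M.~Stipulanti, Effective computation of generalized abelian complexity for Pisot type substitutive sequences, {\tt arXiv:2504.13584}.

\bibitem{DPR} E.~Duch\^ene, A.~Parreau, M.~Rigo, Deciding game invariance, {\em Inform. and Comput.} {\bf 253} (2017); {\tt arXiv:1408.5274}.

\bibitem{DucRig} E.~Duch\^ene, M.~Rigo, Invariant games, {\em Theoret. Comput. Sci.} {\bf 411} (2010), 3169--3180.

\bibitem{DT} J.-M.~Dumont, A.~Thomas, Syst\`emes de num\'eration et fonctions fractales relatifs aux substitutions, {\em Theoret. Comput. Sci.} {\bf 65} (1989), 153--169.

\bibitem{vEB} P.~van Emde Boas, The convenience of tilings, in {\em Complexity, Logic, and Recursion Theory}, Dekker, 1997, 331--363.

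\bibitem{FS} Ch.~Frougny, B.~Solomyak, On representation of integers in linear numeration systems, in {\em Ergodic Theory of $\mathbb{Z}^d$ Actions}, Cambridge University Press, 1996, 345--368.

\bibitem{HP} C.~Haase, R.~Pi\'orkowski, Universal quantification makes automatic structures hard to decide, {\tt arXiv:2306.10432}.

\bibitem{HS} P.~Hieronymi, C.~Schulz, A strong version of Cobham's theorem, {\em Proc. STOC 2022}.

\bibitem{JO} A.~Je\.z, A.~Okhotin, Equations over sets of natural numbers with addition only, {\em Proc. STACS 2009}.

\bibitem{Lar} U.~Larsson, P.~Hegarty, A.~S.~Fraenkel, Invariant and dual subtraction games resolving the Duch\^ene--Rigo conjecture, {\em Theoret. Comput. Sci.} {\bf 412} (2011), 729--735.

\bibitem{LW} U.~Larsson, J.~W\"astlund, From heaps of matches to the limits of computability, {\em Electron. J. Combin.} {\bf 20} (2013), no.~3, P41.

\bibitem{MRRW} B.~Mignoty, A.~Renard, M.~Rigo, M.~A.~Whiteland, Automatic proofs in combinatorial game theory, {\em Internat. J. Game Theory} (2025).

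\bibitem{Rob} R.~M.~Robinson, Restricted set-theoretical definitions in arithmetic, {\em Proc. Amer. Math. Soc.} {\bf 9} (1958), 238--242.

\bibitem{Sch} F.~Schwarzentruber, The complexity of tiling problems, {\tt arXiv:1907.00102}.

\end{thebibliography}
\end{document}
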